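# ON LIPSCHITZ ESTIMATES FOR FINITE DIFFERENCE APPROXIMATIONS OF BELLMAN AND ISAACS EQUATIONS WITH VARIABLE DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone finite difference schemes for degenerate stationary Bellman equations, with a fixed finite stencil, symmetric diffusion weights and Lipschitz lower-order data. We prove that, if the square root of the *symbol* of the scheme is Lipschitz in $x$ and the discount is large, then the discrete solutions are Lipschitz in $x$ and in the data, uniformly in the mesh size. The condition on the symbol is also necessary when the weights depend only on variables in which the scheme does not act. It holds for Kushner's scheme with Lipschitz volatility if the dimension is at most two, or the diffusion matrix is $C^{1,1}$, or its diagonal dominance is strict. For Isaacs equations the estimate is false. For every discount we construct a strictly diagonally dominant equation in $\mathbb R^6$, with bounded Lipschitz data, whose Kushner approximations are not uniformly Hölder continuous of order $0.99$, even on the grid.

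**Mathematics Subject Classification.** 65N06, 65N12, 65N15, 49L25, 49N70.

**Keywords and phrases.** Bellman equation, Isaacs equation, finite differences, Lipschitz estimate, continuous dependence.

## 1. Introduction

The value function of a discounted stochastic control problem is the viscosity solution of a Bellman equation. When the data are Lipschitz and the discount is large, it is Lipschitz in the state and in the data, however degenerate the diffusion. Both facts are proved by doubling the variables, and the proof applies without change to the Isaacs equations of two-player games; see [6, 12].

Monotone approximations of these equations converge under very general assumptions [4, 18], and Krylov [13, 14] obtained the first rates in the degenerate second-order case. Barles and Jakobsen [1] showed that two-sided error bounds follow once the *scheme* has these two properties uniformly in the mesh size. This is their Assumption 2.4. They verified it for control schemes by a discrete doubling of variables. For finite differences with variable diffusion, they left open both the assumption and the possibility of doubling the variables.

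The main progress on this question is due to Krylov [15], who proved both estimates when every weight of the scheme has a Lipschitz square root. See [7] for domains, [11] for linear equations and [16] for the construction of such weights. This condition fails for the standard scheme of Kushner [18] as soon as an off-diagonal coefficient crosses zero transversally, even if the data are analytic. The papers [2, 3] avoid the regularity of the scheme altogether, at the price of the rate $h^{1/5}$ on one side. Unequal bounds of this kind persist in later work [21, 22]. Hölder estimates for uniformly elliptic schemes are known by other methods [17].

We study the equation
$$\sup_{\vartheta\in\Theta}\Big\{-\tfrac12\operatorname{tr}[a^\vartheta(x)D^2u]-b^\vartheta(x)Du+c^\vartheta(x)u-f^\vartheta(x)\Big\}=0\quad\text{in }\mathbb R^N.\tag{1}$$
Fix a finite stencil $E=-E\subset\mathbb Z^N\setminus\{0\}$ containing the basis vectors $e_j$. A *weight* is a family $p=(p_l)_{l\in E}$ with $p_l=p_{-l}\ge0$. We set
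$$\delta_l\phi(x)=\frac{\phi(x+hl)-\phi(x)}h,\qquad A_h[p]\phi=\frac1h\sum_{l\in E}p_l\,\delta_l\phi ,$$
and consider the scheme
$$\sup_{\vartheta\in\Theta}\Big\{-A_h[p^\vartheta(x)]u_h-\sum_{l\in E}q_l^\vartheta(x)\delta_lu_h+c^\vartheta(x)u_h-f^\vartheta(x)\Big\}=0\quad\text{in }\mathbb R^N,\tag{2}$$
where $q_l^\vartheta\ge0$. It is consistent with (1) when $a=\sum p_l\,l\otimes l$ and $b=\sum q_l\,l$. The symbol of $-h^2A_h[p]$ is
$$m(p;\xi)=\sum_{l\in E}p_l(1-\cos l\cdot\xi).$$

Our first result is that it suffices for $\sqrt{m(p^\vartheta(x);\xi)}$ to be Lipschitz in $x$, uniformly in $\vartheta$ and $\xi$. This is the discrete counterpart of the usual assumption that $a=\sigma\sigma^T$ with $\sigma$ Lipschitz. It is also exactly what testing linear schemes on a single Fourier mode requires. For Kushner's scheme it holds in each of the three situations listed in the abstract. Some such restriction is needed: we give a linear equation in $\mathbb R^4$ for which Assumption 2.4 of [1] fails for every exponent above $1/2$.

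Our second result concerns the method. Doubling the variables, as in Section 3 of [1], does not distinguish Bellman equations from Isaacs equations. We show that the Lipschitz estimate for Kushner's scheme fails for an Isaacs equation whose coefficients satisfy all the hypotheses of our first result. Therefore no argument of that kind can prove it. Convexity, which plays no role in the Lipschitz estimate for the equation, is needed for the scheme.

The positive result is proved by Bernstein's method. From [15] we borrow the use of difference quotients based at a single point, together with the control that is optimal there. The new ingredients are an auxiliary function containing the quotients at *all* lattice distances, and an algebraic lemma which turns the condition on the symbol into a pointwise inequality. The counterexample is arithmetic. It rests on a convex polygon having every short lattice vector as the normal to one of its sides.

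Section 2 contains the estimate for Bellman schemes and its converse. Section 3 treats Kushner's scheme and Section 4 Isaacs equations. Two technical lemmas are proved in the appendices.

## 2. The main result

We write $|\phi|_0$ for the supremum norm, $[\phi]_\gamma$ for the Hölder seminorm of order $\gamma\in(0,1]$, and $|\phi|_\gamma=|\phi|_0+[\phi]_\gamma$. For $z\in\mathbb Z^N$ we put $\|z\|=\sum|z_i|$. Constants $C$ may change from line to line and never depend on $h$ or $\varepsilon$. The distance between two weights is
$$d(p,\bar p)=\max_{\xi\in\mathbb R^N}\Big|\sqrt{m(p;\xi)}-\sqrt{m(\bar p;\xi)}\Big|.$$
The set $\Theta$ is arbitrary, and we make the following assumptions.

**(C1)** There is $M\ge1$ such that, for all $\vartheta,l,x,y$,
$$p_l^\vartheta(x)\le M,\qquad d\big(p^\vartheta(x),p^\vartheta(y)\big)\le M|x-y|.$$

**(C2)** There are $M',\lambda>0$ such that, for all $\vartheta$ and $l$,
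$$q_l^\vartheta\ge0,\qquad|q_l^\vartheta|_1\le M,\qquad|c^\vartheta|_1,|f^\vartheta|_1\le M',\qquad c^\vartheta\ge\lambda.$$

Since $\sqrt m$ is the Euclidean norm of the vector $\big(\sqrt{p_l}\sqrt{1-\cos l\cdot\xi}\big)_l$, the condition of [15] on the functions $\sqrt{p_l}$ implies (C1).

Write (2) as $S[u_h]=0$. For large $k$, the map $u\mapsto u-S[u]/k$ is an order-preserving contraction on bounded functions. Hence (2) has a unique bounded solution, comparison holds for bounded sub- and supersolutions, and $|u_h|_0\le\sup_\vartheta|f^\vartheta|_0/\lambda$.

**Theorem 2.1** (Regularity and continuous dependence). *Let $u_h$ and $\bar u_h$ solve (2) for two sets of data satisfying (C1) and (C2), and let*
$$\varepsilon=\sup_{\vartheta,x}\Big\{d(p^\vartheta,\bar p^\vartheta)+\sum_l|q_l^\vartheta-\bar q_l^\vartheta|+|c^\vartheta-\bar c^\vartheta|+|f^\vartheta-\bar f^\vartheta|\Big\}.$$
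*There are $\gamma\in(0,1]$ and $C$, depending only on $E,M,M',\lambda$, such that for all $h>0$*
$$|u_h|_\gamma\le C,\qquad|u_h-\bar u_h|_0\le C\varepsilon^\gamma .$$
*One can take $\gamma=1$ when $\lambda\ge\lambda_0:=C_0M^2$, where $C_0$ depends only on $E$.*

Let $u_h^\varepsilon$ solve the shaken scheme, whose controls are the pairs $(\vartheta,e)$ with $|e|\le\varepsilon$ and whose data are evaluated at $x+e$. These data satisfy (C1) and (C2). They are within $C\varepsilon$ of the original data, regarded as independent of $e$. We therefore obtain Assumption 2.4 of [1].

**Corollary 2.2.** *Under (C1) and (C2), $|u_h^\varepsilon|_\gamma\le C$ and $|u_h-u_h^\varepsilon|_0\le C\varepsilon^\gamma$, with $\gamma$ as in Theorem 2.1.*

The distance $d$ cannot be replaced by an essentially smaller one.

**Theorem 2.3** (Converse). *Let $\lambda,M>0$ and $0<h_0\le1$. There is $c_0>0$ with the following property. For any constant weights $p,\bar p$ with entries at most $M$, there are $h\in(0,h_0]$ and $f$ with $|f|_1\le1$ such that the bounded solutions of*
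$$\lambda u-A_h[p]u=f,\qquad\lambda\bar u-A_h[\bar p]\bar u=f$$
*satisfy $|u-\bar u|_0\ge c_0\,d(p,\bar p)$.*

In particular, let $p(t)$, $t\in\mathbb R^k$, be bounded weights, and consider $\lambda u-A_h[p(t)]u=f(x)$ as a scheme in $(x,t)\in\mathbb R^{N+k}$. If its solutions are Lipschitz uniformly for $h\le h_0$ and $|f|_1\le1$, then (C1) holds.

*Proof of Theorem 2.3.* Suppose $d=d(p,\bar p)>0$, and let it be attained at $\xi\in[-\pi,\pi]^N$. Let $m$ and $\bar m$ be the two symbols at $\xi$, say with $m>\bar m$. Put $\theta=h_0(2M\,\#E)^{-1/2}$ and $h=\theta\sqrt m\le h_0$.

For $f=h\cos(\xi\cdot x/h)$ we have $u=f/(\lambda+m/h^2)$, and similarly for $\bar u$. Since $m-\bar m\ge d\sqrt m$,
$$|u-\bar u|_0=\frac{m-\bar m}{h(\lambda+m/h^2)(\lambda+\bar m/h^2)}\ge\frac d{\theta(\lambda+\theta^{-2})^2}.$$
It remains to divide $f$ by $1+\pi\sqrt N$. ∎

The proof of Theorem 2.1 uses the following discrete analogue of Oleinik's inequality [20]. It is proved in Appendix A.

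**Lemma 2.4.** *There are $R$ and $C$, depending only on $E$, such that for all weights $p,\bar p$ and all $\phi$, with $d=d(p,\bar p)$,*
$$\big|(A_h[\bar p]-A_h[p])\phi(x)\big|\le Cd\sum_{l\in E}\sum_{j=1}^N\sum_{\|s\|\le R}\big(\sqrt{p_l}+d\big)\,\big|\delta_l\delta_{e_j}\phi(x+hs)\big|.$$

We first treat large discounts, keeping track of the constants.

**Proposition 2.5.** *There is $C_0=C_0(E)$ such that the following holds. Consider two sets of data satisfying (C1) and (C2) with $\lambda\ge C_0M^2$. Suppose that both satisfy $|f^\vartheta|_0\le\lambda U$ and $U[c^\vartheta]_1+[f^\vartheta]_1\le\Lambda$, and that for some $\varepsilon>0$ and all $\vartheta,x,l$,*
$$d(p^\vartheta,\bar p^\vartheta)\le M\varepsilon,\qquad|q_l^\vartheta-\bar q_l^\vartheta|\le M\varepsilon,\qquad U|c^\vartheta-\bar c^\vartheta|+|f^\vartheta-\bar f^\vartheta|\le\Lambda\varepsilon .$$
*Then $|u_h-\bar u_h|_0\le C_0\Lambda\varepsilon/\lambda$ and $[u_h]_1\le C_0\Lambda/\lambda$.*

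*Proof.* The second bound follows from the first by translating the data. We write $u,\bar u$ for $u_h,\bar u_h$. In this proof $C$ and $c_1$ depend only on $E$.

**1.** We may assume $\varepsilon\le h$. Indeed, for $\theta\in[0,\pi/2]$, combine the two sets of data with coefficients $\cos^2\theta$ and $\sin^2\theta$. The root of the resulting symbol is
$$\sqrt{m_\theta}=\big|\big(\cos\theta\sqrt m,\ \sin\theta\sqrt{\bar m}\big)\big|.$$
Hence (C1), (C2) and the bounds involving $U$ are preserved. Moreover, where $m_\theta>0$,
$$\big|\partial_\theta\sqrt{m_\theta}\big|=\frac{\sin\theta\cos\theta\,|\bar m-m|}{\sqrt{m_\theta}}\le M\varepsilon(\sin\theta+\cos\theta).$$
So the data at $\theta$ and $\theta'$ satisfy the hypotheses with $2\varepsilon|\theta-\theta'|$ in place of $\varepsilon$. Summing over a fine partition of $[0,\pi/2]$ costs only a factor $\pi$.

**2.** For $z\in\mathbb Z^N$ define
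$$r_z=\varepsilon+h\|z\|,\qquad g_z(x)=\frac{\bar u(x+hz)-u(x)}{r_z},\qquad K=\sup_{x,\ \|z\|\le1}|g_z(x)|<\infty .$$
It suffices to prove $K\le C\Lambda/\lambda$, and we may suppose $K>0$. Exchanging $u$ and $\bar u$ if necessary, we may also suppose that $K$ is the supremum of $g_z(x)$ itself over $x$ and $\|z\|\le1$.

For $\|z\|=1$ we have $h\delta_z\bar u=r_zg_z-\varepsilon g_0$, and so $|\delta_z\bar u|\le3K$. Summing along lattice paths gives
$$|\delta_l\bar u|\le3K\|l\|,\qquad|g_z|\le3K\qquad\text{for all }l\in E,\ z\in\mathbb Z^N.\tag{3}$$

**3.** Let $w_z=3^{-N}2^{-\|z\|}$, so that $\sum w_z=1$. Define $\kappa$ by $w_{e_1}e^\kappa=3$, and put
$$V(x)=\sum_{z\in\mathbb Z^N}w_z\,e^{\kappa g_z(x)/K}.$$
This function is bounded and $\sup V\ge3$. Given a small $\eta>0$, fix $x$ with $V(x)\ge\sup V-\eta\ge e$. By Jensen's inequality, at this point
$$\sum_zw_z\,e^{\kappa g_z/K}\,\frac{\kappa g_z}K\ge V\log V\ge1.\tag{4}$$

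**4.** Choose $\vartheta$ attaining the supremum in the equation for $u$ at $x$ up to $\eta$, and drop it from the notation. Write $p_l=p_l(x)$, and introduce the constant-coefficient operators
$$L=A_h[p(x)]+\sum_lq_l(x)\delta_l,\qquad\bar L_z=A_h[\bar p(x+hz)]+\sum_l\bar q_l(x+hz)\delta_l .$$
Because (2) is a supremum, $\bar u$ is a subsolution for this same control at *every* point $x+hz$. This is where convexity is used. Subtracting the two inequalities, we find
$$Lg_z(x)\ge c(x)g_z(x)-\Lambda-\frac\eta\varepsilon-\mathcal E_z,\qquad\mathcal E_z:=\frac{|(\bar L_z-L)\bar u(x+hz)|}{r_z}.\tag{5}$$

**5.** On $[-3,3]$ the function $t\mapsto e^{\kappa t}$ is increasing and uniformly convex, with bounded derivative. Put
$$\mathcal D^2=K^{-2}\sum_zw_z\sum_lp_l\,|\delta_lg_z(x)|^2 .$$
Since $p_l,q_l\ge0$, Taylor's formula and (3)–(5) give
$$\begin{aligned}LV(x)&\ge\frac\kappa K\sum_zw_z\,e^{\kappa g_z/K}Lg_z(x)+c_1\mathcal D^2\\&\ge\lambda+c_1\mathcal D^2-\frac CK\Big(\Lambda+\frac\eta\varepsilon+\sum_zw_z\mathcal E_z\Big).\end{aligned}\tag{6}$$

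**6.** We have $d(\bar p(x+hz),p(x))\le Mr_z$ and $r_z\le h(1+\|z\|)$. By (3), $|\delta_l\delta_{e_j}\bar u|\le CK/h$. Lemma 2.4, together with (3) for the drift terms, yields
$$\mathcal E_z\le CM\sum_{l,j}\sum_{\|s\|\le R}\sqrt{p_l}\,\big|\delta_l\delta_{e_j}\bar u(x+h(z+s))\big|+CM^2K(1+\|z\|).$$
For every $z'\in\mathbb Z^N$ the terms containing $u$ cancel in the identity
$$\delta_l\delta_{e_j}\bar u(x+hz')=\frac{r_{z'+e_j}}h\,\delta_lg_{z'+e_j}(x)-\frac{r_{z'}}h\,\delta_lg_{z'}(x).$$
Bounded shifts of $z$ change $w_z$ by bounded factors, and $\sum w_z(1+\|z\|)^2<\infty$. The Cauchy–Schwarz inequality therefore gives
$$\sum_zw_z\mathcal E_z\le CK(M\mathcal D+M^2).\tag{7}$$

**7.** By the choice of $x$, $LV(x)\le CM(h^{-2}+h^{-1})\eta$. Insert (7) in (6), use $c_1\mathcal D^2-CM\mathcal D\ge-CM^2$, and let $\eta\to0$. We obtain
$$\lambda\le CM^2+C\Lambda/K.$$
If $\lambda\ge2CM^2$, then $K\le2C\Lambda/\lambda$. ∎

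*Proof of Theorem 2.1.* We may suppose $\varepsilon>0$, since any upper bound for it can be used. If $\lambda\ge\lambda_0$, apply Proposition 2.5 with $U=M'/\lambda$.

Otherwise we use the iteration of Lions [19], as in [1]. Let $u^0=0$, and let $u^{n+1}$ solve (2) with $c+\lambda_0$ and $f+\lambda_0u^n$ in place of $c$ and $f$. Define $\bar u^n$ likewise. By comparison,
$$|u^n|_0\le U,\qquad|u^n-u_h|_0\le U\theta^n,\qquad\theta=\frac{\lambda_0}{\lambda+\lambda_0},$$
and the same holds for $\bar u^n$.

Let $k_n$ be the largest of $[u^n]_1$, $[\bar u^n]_1$ and $|u^n-\bar u^n|_0/\varepsilon$. Proposition 2.5 gives $k_{n+1}\le C+C_0k_n$. Thus $k_n\le CB^n$ with $B=C_0+2$, and for all $n$
$$|u_h-\bar u_h|_0\le C(\theta^n+B^n\varepsilon),\qquad|u_h(x)-u_h(y)|\le C(\theta^n+B^n|x-y|).$$
Optimizing in $n$ proves the theorem with $\gamma=\log(1/\theta)/\log(B/\theta)$. ∎

## 3. Application: Kushner's scheme

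In this section we assume:

**(A1)** $a^\vartheta=\sigma^\vartheta\sigma^{\vartheta T}$, with $|\sigma^\vartheta|_1,|b^\vartheta|_1\le M_0$, and $c^\vartheta,f^\vartheta$ are as in (C2).

**(A2)** $\sum_{j\ne i}|a_{ij}^\vartheta|\le a_{ii}^\vartheta$ for all $i$ and $\vartheta$.

Kushner's scheme is (2) with $q_{\pm e_i}=b_i^\pm$ and
$$2p_{\pm e_i}=a_{ii}-\sum_{j\ne i}|a_{ij}|,\qquad2p_{\pm(e_i+e_j)}=a_{ij}^+,\qquad2p_{\pm(e_i-e_j)}=a_{ij}^-\quad(i<j).\tag{8}$$
All other coefficients are zero.

**Theorem 3.1.** *Assume (A1), (A2) and one of the following conditions.*

*(i) There is $\theta<1$ such that $\sum_{j\ne i}|a_{ij}^\vartheta|\le\theta a_{ii}^\vartheta$ for all $i,\vartheta$. The entries $a_{ii}^\vartheta$ may vanish.*

*(ii) The matrices $a^\vartheta$ are bounded in $C^{1,1}(\mathbb R^N)$, uniformly in $\vartheta$.*

*(iii) For every $x,\vartheta$ there are signs $\omega_i=\pm1$ such that $\omega_i\omega_ja_{ij}^\vartheta(x)\le0$ for all $i\ne j$. This always holds if $N\le2$ or if $a^\vartheta$ is tridiagonal.*

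*Then Kushner's scheme satisfies (C1) and (C2), with $M$ independent of $c$ and $f$. In particular, Theorem 2.1 and Corollary 2.2 apply, with $\gamma=1$ for large $\lambda$.*

*Proof.* Only the Lipschitz condition in (C1) needs proof. Put $s_i=\sin\xi_i$ and $t_i=1-\cos\xi_i\ge0$. Then
$$2t_i=s_i^2+t_i^2,\qquad1-\cos(\xi_i\pm\xi_j)=t_i+t_j-t_it_j\pm s_is_j .$$
Substituting in the symbol of (8), we get
$$2m=|\sigma^Ts|^2+Q,\qquad Q=\sum_ia_{ii}t_i^2-\sum_{i\ne j}|a_{ij}|t_it_j .\tag{9}$$
By (A2), $Q\ge0$. Since $|\sigma^Ts|$ is Lipschitz, it suffices to show that $\sqrt Q$ is Lipschitz, uniformly in $\vartheta$ and $\xi$.

In case (i), $Q\ge(1-\theta)\sum a_{ii}t_i^2$. By (A1), $|Da_{ij}|\le C(\sqrt{a_{ii}}+\sqrt{a_{jj}})$ almost everywhere. Hence $|DQ|\le C\sum\sqrt{a_{ii}}\,t_i\le C\sqrt Q$.

In case (ii), $Q$ is the minimum, over all signs $\omega_{ij}$, of the functions
$$\sum_ia_{ii}t_i^2-\sum_{i\ne j}\omega_{ij}a_{ij}t_it_j .$$
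These are nonnegative and bounded in $C^{1,1}$. By Glaeser's inequality [10], their square roots are uniformly Lipschitz.

In case (iii), $\sqrt Q$ is the minimum of $|\sigma^T(\omega_it_i)_i|$ over all sign vectors $\omega$. ∎

The method of [1] now applies to variable diffusions.

**Corollary 3.2.** *Let (2) be consistent with (1) and satisfy (C1) and (C2), as is the case in Theorem 3.1. Assume (A1), with $\Theta$ a compact metric space and data continuous in $(x,\vartheta)$. If $\lambda$ is large enough in terms of $E$, $M$ and $M_0$, then the viscosity solution $u$ of (1) satisfies $|u-u_h|_0\le Ch^{1/2}$ for $h\le1$.*

*Proof.* Mollify $u_h^\varepsilon$ at scale $\varepsilon$. By convexity the result is a subsolution of (2). By Corollary 2.2 it is within $C\varepsilon$ of $u_h$, and its derivatives of order $i\ge1$ are bounded by $C\varepsilon^{1-i}$. Its consistency error is therefore at most $C(h\varepsilon^{-1}+h^2\varepsilon^{-3})$. Comparison for (1) gives
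$$u_h-u\le C(\varepsilon+h\varepsilon^{-1}+h^2\varepsilon^{-3}).$$
Lemmas 2.6 and 2.7 of [1] provide a smooth subsolution of (1) within $C\varepsilon$ of $u$, with the same derivative bounds. Comparison for (2) then bounds $u-u_h$ in the same way. Take $\varepsilon=h^{1/2}$. ∎

Assumptions (A1) and (A2) alone are not sufficient for Theorem 3.1.

**Proposition 3.3.** *There is a linear equation $\lambda u-\frac12\operatorname{tr}[aD^2u]=f$ in $\mathbb R^4$ satisfying (A1) and (A2) such that, for every $\lambda>0$ and $\gamma>1/2$, the solutions of Kushner's scheme satisfy $\limsup_{h\to0}[u_h]_\gamma=\infty$.*

*Proof.* Let $\nu=\min(x_4^+,1)$ and $h_n=2^{-n}$, and set
$$a=\begin{pmatrix}2+\nu&1&1&0\\1&2&1&0\\1&1&2&0\\0&0&0&0\end{pmatrix},\qquad f=\sum_{n\ge1}\frac{h_n}{n^2}\cos\frac{\pi(x_1+x_2+x_3)}{h_n}.$$
The upper block of $a$ is uniformly positive, so $\sqrt a$ is Lipschitz. The symbol is
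$$m=\nu(1-\cos\xi_1)+\sum_{i<j\le3}\big(1-\cos(\xi_i+\xi_j)\big).$$
The scheme does not act in $x_4$, so it can be solved mode by mode. At $x_1=x_2=x_3=0$, every term of the resulting series is nonincreasing in $\nu$. For $h=h_n$, the $n$-th mode has $m=2\nu$. Hence
$$u_h(0)-u_h(h^2e_4)\ge\frac h{n^2}\Big(\frac1\lambda-\frac1{\lambda+2}\Big).\qquad∎$$

**Remark 3.4.** The two points used here are closer than the mesh size. We do not know whether (A1) and (A2) alone imply a Lipschitz bound between grid points for large $\lambda$ when $N\ge3$.

**Remark 3.5.** Assume (A1). Suppose the weights are continuous in $x$ and are given at each point by (8) in one of finitely many bases of $\mathbb Z^N$, in which $a$ is diagonally dominant with nonpositive off-diagonal entries. By (9), $\sqrt m$ is then a continuous selection from finitely many uniformly Lipschitz functions, so (C1) holds. The schemes of [5, 9] in dimensions two and three have this form as long as their stencils remain bounded.

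## 4. The nonconvex case: Isaacs equations

We now consider
$$\lambda u=\max_{\alpha\in\mathcal A}\min_{\beta\in\mathcal B}\Big\{\tfrac12\operatorname{tr}[a^\beta D^2u]+f^{\alpha\beta}\Big\}\quad\text{in }\mathbb R^N,\tag{10}$$
and its Kushner approximation
$$\lambda u_h=\max_{\alpha\in\mathcal A}\min_{\beta\in\mathcal B}\big\{A_h[p^\beta]u_h+f^{\alpha\beta}\big\},\tag{11}$$
with $p^\beta$ given by (8). As in Section 2, (11) has a unique bounded solution. If $\sigma^\beta$ and $f^{\alpha\beta}$ are bounded and Lipschitz and $\lambda$ is large, the solution of (10) is Lipschitz [6, 12].

**Theorem 4.1.** *There is an absolute constant $M_0$ such that, for every $\lambda>0$, there is an equation (10) in $\mathbb R^6$ with the following properties.*

*(a) $\mathcal A$ is a compact metric space, $\mathcal B$ is finite, and the data are continuous. Moreover $a^\beta=\sigma^\beta\sigma^{\beta T}$, and*
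$$|\sigma^\beta|_1,\ |f^{\alpha\beta}|_1\le M_0,\qquad\sum_{j\ne i}|a_{ij}^\beta|\le\tfrac12a_{ii}^\beta .$$

*(b) Along a sequence $h\to0$, the solutions of (11) satisfy*
$$h^{-0.99}\sup_{X\in h\mathbb Z^6}|u_h(X+he_6)-u_h(X)|\longrightarrow\infty .$$

The equation does not depend on $h$. If $\mathcal A$ were a single point, Theorem 3.1(i) would give a uniform Lipschitz bound for large $\lambda$.

The construction uses the following lemma, proved in Appendix B. In it, $\hat\Delta_k$ and $\hat D_k$ are the centred second and first difference quotients with step $\tau$ in the direction $e_k$, and $|\cdot|_\infty$ is the maximum norm of $\mathbb R^2$.

**Lemma 4.2.** *There is an absolute constant $C$ such that the following holds for every sufficiently large power of two $K$. Put $\Pi=128K^2$ and $\tau=K^{-60}$. There exist a smooth map $G:\mathbb R^3\to\mathbb R^2$, a nonempty set $\Sigma\subset\tau\mathbb Z^3$ and a function $v:\Sigma\to\mathbb R$ with $\min v=0$, all $\Pi\mathbb Z^3$-periodic, such that:*

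*(i) $G$ and its derivatives of order at most three are bounded by $C/K$.*

*(ii) For every $x\in\Sigma$ and every $z\in\mathbb Z^2$ with $|z|\le K$, there is $k\in\{1,2,3\}$ such that $x\pm\tau e_k\in\Sigma$ and*
$$z\cdot\hat\Delta_kG(x)\le C\tau,\qquad\hat\Delta_kv(x)\le|\hat D_kG(x)|_\infty-K^{-9}.$$

*Proof of Theorem 4.1.* We write points as $(x,y,t)\in\mathbb R^3\times\mathbb R^2\times\mathbb R$, with basis vectors $e_k$ for $x$ and $e_j'$ for $y$. There will be no diffusion in $t$. Constants $C$ are absolute.

**1. The operators.** Let $\mathcal B$ consist of $0$ and the triples $(k,j,\omega)$ with $k\in\{1,2,3\}$, $j\in\{1,2\}$ and $\omega=\pm1$. For parameters $0\le\mu\le\nu\le1/2$, put $a^0=0$ and
$$a^{(k,j,\omega)}=2(e_k+\omega\mu e_j')\otimes(e_k+\omega\mu e_j')+2(2\nu-\mu^2)\,e_j'\otimes e_j'.\tag{12}$$
These matrices satisfy the dominance condition in (a). Let $\Delta_l$ be the centred second difference quotient with step $h$ along $l$. The corresponding Kushner operators are $L^0=0$ and
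$$L^{(k,j,\omega)}=(1-\mu)\Delta_{e_k}+(2\nu-\mu)\Delta_{e_j'}+\mu\Delta_{e_k+\omega e_j'}.$$
We write $L_0^\beta$ when $(\mu,\nu)=(0,h)$ and $L_1^\beta$ when $(\mu,\nu)=(h,h)$.

**2. The costs for one mesh size.** Let $K$ be a power of two, large in terms of $\lambda$, and set
$$r=K^{-10},\qquad\rho=r^3,\qquad h=r^7,\qquad\eta=\frac{Kh}{2\lambda}.$$
Then $h/r=\tau$, and $1/r$ is a multiple of $\Pi$. We work on the torus $\mathbb R^5/\mathbb Z^5$, with points $X=(x,y)$, and on its finite grid $\mathcal G$ of step $h$.

Fix $\psi_0\in C_c^\infty(B_4;\mathbb R^2)$ with $\psi_0(y)=y$ on $B_3$. Let $\psi$ be the periodic extension of $\rho\psi_0(y/\rho)$, and put
$$W(X)=\psi(y)\cdot G(x/r).$$
By Lemma 4.2(i), $|W|+|DW|\le C/K$ and $|L_0^\beta W|\le C(\rho/r^2+h/\rho)$. For large $K$, the function $\lambda W$ is therefore $\frac12$-Lipschitz, and $|\lambda W|,|L_0^\beta W|\le1$.

The maximizing player announces a position $X_0\in\mathcal G$, in the spirit of the max-min representations of Evans [8]. The cost is
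$$f^{X_0\beta}(X)=\lambda W(X_0)-L_0^\beta W(X_0)-\operatorname{dist}(X,X_0).\tag{13}$$
It is 1-Lipschitz and bounded by $4$. For $i=0,1$, let $U_i$ solve
$$\lambda U_i=\max_{X_0}\min_\beta\{L_i^\beta U_i+f^{X_0\beta}\}\quad\text{on }\mathcal G.$$
We claim that
$$\max_{\mathcal G}(U_0-U_1)\ge\eta.\tag{14}$$

**3. A lower bound for $U_0$.** At a maximum point $X$ of $W-U_0$ we have $L_0^\beta U_0\ge L_0^\beta W$ for all $\beta$. The choice $X_0=X$ then gives $\lambda U_0(X)\ge\lambda W(X)$. Hence $U_0\ge W$.

**4. An upper bound for $U_1$.** On $\mathcal G'=\{X\in\mathcal G:x/r\in\Sigma\}$, define
$$\widetilde W(X)=W(X)+2hr\,v(x/r)-\eta+\eta\min(|y|^2/\rho^2,1),$$
where $|y|$ is the distance to $\mathbb Z^2$. We show that for all $X\in\mathcal G'$ and $X_0\in\mathcal G$ there is $\beta$ such that $L_1^\beta$, at $X$, involves only points of $\mathcal G'$, and
$$L_1^\beta\widetilde W(X)+f^{X_0\beta}(X)\le\lambda\widetilde W(X).\tag{15}$$
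Since $\lambda W$ is $\frac12$-Lipschitz, it suffices to obtain
$$L_1^\beta\widetilde W(X)-L_0^\beta W(X_0)-\tfrac12\operatorname{dist}(X,X_0)\le\lambda(\widetilde W-W)(X).\tag{16}$$
The right-hand side is at least $-Kh/2$, and it is nonnegative if $|y|\ge\rho$. Thus $\beta=0$ works when $|y|\ge\rho$ or $\operatorname{dist}(X,X_0)\ge Kh$.

In the remaining case, $y-y_0=hz$ with $z\in\mathbb Z^2$ and $|z|<K$. Moreover $\psi$ is the identity at all the points involved. Put $\hat x=x/r$ and $\hat x_0=x_0/r$. Take $k$ from Lemma 4.2(ii) for $(\hat x,z)$, and choose $j,\omega$ so that $\omega\hat D_kG_j(\hat x)=-|\hat D_kG(\hat x)|_\infty$. For $\beta=(k,j,\omega)$, direct computation gives
$$\begin{aligned}L_1^\beta W(X)&=r^{-2}\,y\cdot\hat\Delta_kG(\hat x)-2hr^{-1}|\hat D_kG(\hat x)|_\infty,\\L_0^\beta W(X_0)&=r^{-2}\,y_0\cdot\hat\Delta_kG(\hat x_0).\end{aligned}$$
Also, $L_1^\beta$ acts as $\Delta_{e_k}$ on functions of $x$, and $L_1^\beta|y|^2=4h$. Therefore
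$$\begin{aligned}L_1^\beta\widetilde W(X)-L_0^\beta W(X_0)&\le\frac h{r^2}\,z\cdot\hat\Delta_kG(\hat x)+\frac{|y_0|}{r^2}\big|\hat\Delta_kG(\hat x)-\hat\Delta_kG(\hat x_0)\big|\\&\qquad+\frac{2h}r\Big(\hat\Delta_kv(\hat x)-|\hat D_kG(\hat x)|_\infty\Big)+\frac{4h\eta}{\rho^2}\\&\le Chr^4+\frac{2\rho}{r^2}\cdot\frac CK\cdot\frac{Kh}r-2Kh+4r\eta .\end{aligned}$$
For large $K$ this is at most $Ch-2Kh\le-Kh/2$, which proves (16).

Apply (15) at a maximum point of $U_1-\widetilde W$ over $\mathcal G'$. It shows that $U_1\le\widetilde W$ on $\mathcal G'$. At a point where $y=0$ and $v(x/r)=0$, this gives $U_1\le W-\eta$. With Step 3, this proves (14).

**5. One equation for all the mesh sizes.** For $n\ge n_0(\lambda)$, let $K_n=2^{10n}$. Denote by $h_n$, $\mathcal G_n$ and $f_n$ the corresponding mesh size, grid and costs, and put $t_n=2^{-n}$.

Let $\zeta_n\ge0$ be the 1-Lipschitz function equal to $2^{-n-3}$ for $|t-t_n|\le2^{-n-3}$ and to $0$ for $|t-t_n|\ge2^{-n-2}$. These functions have disjoint supports. Take $\mathcal A=\prod_n\mathcal G_n$ and
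$$f^{\alpha\beta}(X,t)=\sum_n\zeta_n(t)f_n^{\alpha_n\beta}(X),$$
$$\sqrt{\nu(t)}=\sum_n2^{n+3}\sqrt{h_n}\,\zeta_n(t),\qquad\mu(t)=\sum_n\big(h_n-|t-t_n-h_n|\big)^+ .$$
Then $0\le\mu\le\nu\le1/2$, and both $\mu$ and $\sqrt\nu$ are 1-Lipschitz. Since $2\nu-\mu^2\ge\nu$, the function $\sqrt{2\nu-\mu^2}$ is Lipschitz with an absolute constant. So (12) provides $\sigma^\beta$, and (a) holds.

Take $h=h_n$. The scheme decouples in $t$. By uniqueness and positive homogeneity, its restrictions to the grids at $t=t_n$ and $t=t_n+h_n$ are $2^{-n-3}U_0$ and $2^{-n-3}U_1$. By (14), the quantity in (b) is at least
$$2^{-n-3}\,\frac{K_n}{2\lambda}\,h_n^{0.01}=\frac{K_n^{1/5}}{16\lambda}\longrightarrow\infty.\qquad∎$$

**Remark 4.3.** The weights of this example satisfy (C1), but their individual square roots are not Lipschitz. Whether the Lipschitz estimate holds for Isaacs schemes under the stronger condition of [15] is not decided here.

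## A. Proof of Lemma 2.4

Let $T^s\phi=\phi(\cdot+hs)$ for $s\in\mathbb Z^N$. To a finite sum $Q=\sum Q_sT^s$ we associate $\hat Q(\xi)=\sum Q_se^{is\cdot\xi}$. Let $\mathcal V$ be the space of operators $\sum_{l\in E}\gamma_l(T^l-1)$ with real $\gamma_l=\gamma_{-l}$, equipped with a Euclidean norm. Its elements annihilate affine functions. We must estimate
$$P=h^2(A_h[\bar p]-A_h[p])\in\mathcal V,$$
for which
$$|\hat P(\xi)|=|m(p;\xi)-m(\bar p;\xi)|\le d\Big(2\sqrt{m(p;\xi)}+d\Big).\tag{17}$$

**1.** Enumerate $E$ as $l_1,\dots,l_n$ with $p_{l_1}\ge\dots\ge p_{l_n}$. There are finitely many enumerations, so constants may depend on this one. Let $\Gamma_k$ be the subgroup generated by $l_1,\dots,l_k$, with $\Gamma_0=\{0\}$. Define
$$\Gamma_k^\perp=\{\xi:e^{is\cdot\xi}=1\text{ for all }s\in\Gamma_k\},\qquad\mathcal V_k=\{Q\in\mathcal V:\hat Q=0\text{ on }\Gamma_k^\perp\}.$$
Since $\Gamma_n=\mathbb Z^N$, we have $\{0\}=\mathcal V_0\subset\dots\subset\mathcal V_n=\mathcal V$.

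Let $P_k$ be the orthogonal projection of $P$ onto $\mathcal V_k$. The seminorm $\sup_{\Gamma_{k-1}^\perp}|\hat Q|$ has kernel $\mathcal V_{k-1}$, so it is equivalent to the distance from that subspace. On $\Gamma_{k-1}^\perp$ we have $m(p;\xi)\le2np_{l_k}$. By (17),
$$|P_k-P_{k-1}|\le|P-P_{k-1}|\le Cd\big(\sqrt{p_{l_k}}+d\big).\tag{18}$$

**2.** Let $\mathcal J_k$ be the linear span of the operators
$$T^s(T^{e_j}-1)(T^{l_i}-1),\qquad s\in\mathbb Z^N,\quad j\le N,\quad i\le k.\tag{19}$$
We claim that $\mathcal V_k\subset\mathcal J_k$.

By telescoping, $\mathcal J_k$ contains $(T^s-1)(T^g-1)$ for all $s\in\mathbb Z^N$ and $g\in\Gamma_k$. Thus, modulo $\mathcal J_k$, we have $T^s(T^g-1)\equiv T^g-1$, and the map $g\mapsto T^g-1$ is additive on $\Gamma_k$.

Let $Q\in\mathcal V_k$. The points of $\Gamma_k^\perp$ give all the characters of $\mathbb Z^N/\Gamma_k$. By uniqueness of the Fourier transform on this group, the coefficients of $Q$ sum to zero over each coset of $\Gamma_k$. So $Q$ is a linear combination of operators $T^s(T^g-1)$ with $g\in\Gamma_k$. If $g_1,\dots,g_r$ is a basis of the lattice $\Gamma_k$, it follows that
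$$Q\equiv\sum_i\kappa_i(T^{g_i}-1)\pmod{\mathcal J_k}$$
for some real $\kappa_i$. Both $Q$ and the elements of $\mathcal J_k$ annihilate linear functions, so $\sum\kappa_ig_i=0$. The $g_i$ are linearly independent over $\mathbb R$. Hence all $\kappa_i$ vanish, which proves the claim.

**3.** Expand a fixed basis of each $\mathcal V_k$ in the operators (19). Only shifts with $\|s\|\le R$ occur, for some $R$. By (18), $P_k-P_{k-1}$ is a combination of these operators with coefficients at most $Cd(\sqrt{p_{l_k}}+d)$. Since $p_{l_k}\le p_{l_i}$ for $i\le k$, summing over $k$ and dividing by $h^2$ proves the lemma. ∎

## B. Proof of Lemma 4.2

**1. The polygon.** List the primitive vectors $q\in\mathbb Z^2$ with $|q|_\infty\le K$ in counterclockwise order as $q_1,\dots,q_J$. Then $J\le9K^2$ and $\sum q_i=0$. With indices modulo $J$, define
$$V_0=0,\qquad V_i-V_{i-1}=K^{-4}q_i .$$
Then $|V_i|\le C/K$. For every $i$ and every $z\in\mathbb Z^2$ with $|z|\le K$,
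$$\min\big\{z\cdot(V_{i+1}-V_i),\ z\cdot(V_{i-1}-V_i)\big\}\le0.\tag{20}$$
Otherwise $z\cdot q_i<0<z\cdot q_{i+1}$. A primitive vector orthogonal to $z$ would then lie strictly between $q_i$ and $q_{i+1}$, although it belongs to the list.

**2. The map $G$.** In the circle $\mathbb R/\Pi\mathbb Z$, choose $3J$ intervals $I_i^+,I_i^-,I_i^0$ of length $2$, with integer midpoints and mutual distances at least $2$. This is possible because $12J\le\Pi$. In the local coordinate $s\in[-1,1]$, set
$$\Phi=V_i+s^2(V_{i\pm1}-V_i)\ \text{ on }I_i^\pm,\qquad\Phi=V_i+\frac{1+s}2(V_{i+1}-V_i)\ \text{ on }I_i^0 .$$
Using a fixed cutoff, extend $\Phi$ smoothly to the circle, so that it and its derivatives of order at most three are bounded by $C/K$. In the same way, extend $\chi(s)=(1+s)/2$ from $[-1,1]$ to the circle with bounded derivatives. Define
$$G(x)=\chi(x_3)\Phi(x_1)+(1-\chi(x_3))\Phi(x_2).$$
Property (i) is clear.

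When $x_3=1$ we have $G=\Phi(x_1)$, and we call $x_1$ *active* and $x_2$ *passive*. When $x_3=-1$ the roles are exchanged.

**3. A controlled walk.** We work on the grid of step $\tau$ in $(\mathbb R/\Pi\mathbb Z)^3$. To *run* $x_k$ means to let it perform the continuous-time random walk with generator $\hat\Delta_k$, with the other coordinates fixed. A run stopped on a nonempty set of grid points has mean duration at most $\Pi^2$. A run which starts on its target is skipped.

Let $B_i$ be the point whose coordinates are the midpoint of $I_i^+$, the midpoint of $I_i^-$, and $0$. A cycle starts at some $B_i$ and has five stages.

(a) Run $x_1$ or $x_2$, the choice being free at every instant, until one of them reaches an endpoint of its interval.

(b) Run $x_3$ until $x_3=\pm1$. The value of $G$ now lies on a side $[V_j,V_{j+1}]$.

(c) Run the passive coordinate to a grid point of $I_j^0$ whose image under $\Phi$ is within $\tau/K$ of this value. Then run $x_3$ to the opposite value.

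(d) Run the active coordinate until it reaches an endpoint of $I_j^0$. The value of $G$ is now a vertex $V_{i'}$.

(e) Run the passive coordinate to its position in $B_{i'}$, and then $x_3$ to the opposite value. Run the new passive coordinate to its position in $B_{i'}$, and then $x_3$ to $0$.

The next cycle starts at $B_{i'}$. We fix the choices of $j$ and of the target in (c) once and for all.

A *state* consists of the position, the current stage and run, and its indices and target. Let $\Sigma$ be the set of positions of the states reachable from the points $B_i$. The set of states is finite. If the direction $k$ is available in a state at $x$, then $x\pm\tau e_k\in\Sigma$.

In stage (a), with local coordinates $s_1,s_2$,
$$\hat\Delta_1G=V_{i+1}-V_i,\qquad\hat\Delta_2G=V_{i-1}-V_i,\qquad|\hat D_kG|_\infty\ge K^{-4}|s_k|.\tag{21}$$
By (20), for each admissible $z$ one of the two directions satisfies $z\cdot\hat\Delta_kG\le0$.

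In stages (b) and (d), and in every run of a passive coordinate, $G$ is affine along the run, so $\hat\Delta_kG=0$. In the runs of $x_3$ in (c) and (e), we have $|\Phi(x_1)-\Phi(x_2)|\le\tau/K$, so $|\hat\Delta_3G|\le C\tau/K$. Hence in every state, and for every admissible $z$, some available direction satisfies
$$z\cdot\hat\Delta_kG\le C\tau.\tag{22}$$

**4. The function $v$.** For a state in stages (b)–(e), let $H$ be the mean time remaining until the end of the cycle. These stages comprise eight runs, so $0\le H\le T_0:=8\Pi^2$. For a state in stage (a), let
$$H=(T_0+2)(s_1^4+s_2^4)-(s_1^2+s_2^2).$$
This polynomial vanishes at the start of a cycle, and it is at least $T_0$ wherever stage (a) ends.

Let $\hat\Delta_kH$ be the second difference quotient formed with the two successor states. In stages (b)–(e) it equals $-1$. In stage (a), for both $k=1$ and $k=2$ and for large $K$,
$$\hat\Delta_kH\le(T_0+2)(12s_k^2+2\tau^2)-2\le12(T_0+2)|s_k|-1 .$$
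Put $\kappa=K^{-4}/(12(T_0+2))$, so that $\kappa\ge K^{-9}$ for large $K$. By (21), in every state and every available direction,
$$\kappa\,\hat\Delta_kH\le|\hat D_kG|_\infty-K^{-9}.\tag{23}$$

Let $v(x)$ be the minimum of $\kappa H$ over the states with position $x$, shifted by a constant so that $\min v=0$. Given $x\in\Sigma$ and $z$, take a state attaining this minimum and an available direction $k$ satisfying (22). By minimality, $\hat\Delta_kv(x)\le\kappa\hat\Delta_kH$. Property (ii) now follows from (22) and (23). ∎
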